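# AN EXPONENTIAL IMPROVEMENT OF THE SPERNER BOUND FOR SEPARATED LOCALLY UNIQUE SOLUTIONS OF QUADRATIC PROGRAMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

By Sperner's theorem, a quadratic program with $m$ inequality constraints has at most about $2^m/\sqrt m$ locally unique solutions. We show that this bound is exponentially too large when solutions are distinguished to any fixed accuracy. For each $\beta>0$ there is an $\varepsilon>0$ such that, for large $m$, a quadratic function on a polytope with $m$ inequalities has at most $(2-\varepsilon)^m$ locally unique solutions whose normalized slack vectors are pairwise $\beta$ apart in the $\ell_1$ norm. Nothing is assumed about the Hessian. A bound of the same form holds, without separation, for the solutions whose slack is spread over a fixed fraction of the constraints. Both results follow from a theorem on spread, nondegenerate solutions of small Morse index of symmetric linear complementarity problems. Whether $\varepsilon$ can be chosen independently of $\beta$ remains open.

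## 1. Introduction

Mangasarian [7] characterized the locally unique solutions of a quadratic program by second order conditions, and derived from this a characterization for the linear complementarity problem. These results describe one solution at a time. We ask how many points of a single problem can satisfy the conditions together.

The active sets of two locally unique solutions of a quadratic program are never nested. Sperner's theorem therefore bounds their number by $\binom m{\lfloor m/2\rfloor}$, where $m$ is the number of inequalities. The question has been studied mainly on the simplex, where the solutions are the stable equilibria of a one-locus selection model, or the evolutionarily stable strategies of a symmetric payoff matrix. See Vickers and Cannings [14] and Broom, Cannings and Vickers [3].

Bomze, Schachinger and Ullrich [2] constructed problems with roughly $1.4933^m$ such solutions. The published general upper bounds known to me are all within a polynomial factor of $2^m$. An exponentially smaller bound for solutions at vertices follows from McMullen's upper bound theorem [8], but an indefinite program can have solutions in faces of any dimension.

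We obtain an exponential improvement for arbitrary quadratic objectives:

- At most $(2-\varepsilon)^m$ locally unique solutions have their slack spread over a fixed fraction of the constraints (Theorem 2.1).
- At most $(2-\varepsilon)^m$ locally unique solutions can be told apart at a fixed accuracy in the normalized slacks (Theorem 2.2).

The constant $\varepsilon$ depends only on the fraction, respectively the accuracy, and $m$ is assumed large. On the simplex, all but $(2-\varepsilon)^m$ of the locally unique solutions are therefore nearly sparse (Corollary 2.3).

The underlying result, Theorem 3.1, concerns symmetric linear complementarity problems. It also covers nondegenerate saddle points whose Morse index is a small fraction of the dimension. Example 3.2 shows that it fails without symmetry or without the restriction on the index.

Two limitations should be stated. We do not prove a bound $(2-\varepsilon)^m$ for the number of *all* locally unique solutions, since nearly sparse solutions could cluster at ever finer scales. Also, the proof is by contradiction and supplies no numerical value of $\varepsilon$.

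The proof, in Section 4, shows that a family of $2^{m-o(m)}$ spread solutions can be reduced to one in which every variable and every multiplier takes essentially two values. A determinant argument then forces a large Morse index. The stabilization of conditional expectations in the first part is related to the pinning arguments of Montanari [9] and of Raghavendra and Tan [11]. Computing an index from the argument of a complex determinant is the idea behind the Maslov index [1].

## 2. Counting Locally Unique Solutions of Quadratic Programs

Consider the program

$$\text{minimize } \tfrac12x^TQx+p^Tx\qquad\text{subject to } Ax\le b,\quad Cx=d, \tag{2.1}$$

where $Q$ is symmetric and $A$ has $m$ rows. The numbers of variables and equations are unrestricted. As in [7], a *locally unique solution* is a strict local minimizer. The *slack vector* of $x$ is $s(x)=b-Ax$.

Let $w\in R^m$ have positive components, and let $\delta>0$. A vector $u\ge0$ in $R^m$ is *$\delta$-spread with respect to $w$* if

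$$\sum_i w_iu_i\le1\quad\text{and}\quad w_iu_i\ge\delta/m\ \text{ for at least $\delta m$ indices } i. \tag{2.2}$$

The remaining components may be zero or arbitrarily small.

**2.1 Theorem** (Number of spread solutions) For every $\delta>0$ there exist $\varepsilon>0$ and $m_0$ with the following property. For every program (2.1) with $m\ge m_0$ and every $w>0$, at most $(2-\varepsilon)^m$ locally unique solutions have a slack vector that is $\delta$-spread with respect to $w$.

*Proof* We reduce the assertion to Theorem 3.1 below. Let $x^1,\dots,x^N$ be such solutions, with $N\ge1$.

By [7, Theorem 2.1], $Q$ is positive definite on $\{\xi: A\xi=0,\ C\xi=0\}$. Let $\mathcal A=\{b-Ax: Cx=d\}$. For each $s\in\mathcal A$, the objective has a unique minimizer subject to $s(x)=s$ and $Cx=d$. This minimizer depends affinely on $s$, so the minimum value $\varphi(s)$ is quadratic. The points $s^k=s(x^k)$ are distinct strict local minimizers of $\varphi$ on $\mathcal A\cap R^m_+$.

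Extend $\varphi$ to a quadratic function on $R^m$. Choose disjoint closed balls $B_k$ centered at the $s^k$, so small that $s^k$ is the only minimizer on $B_k\cap\mathcal A\cap R^m_+$ and every point of $B_k\cap R^m_+$ is $\delta/4$-spread with respect to $w/2$. By compactness, for large $\rho$ and all sufficiently small vectors $r$, the function

$$\varphi(s)+\rho\operatorname{dist}(s,\mathcal A)^2+r^Ts=\tfrac12s^TMs+q^Ts+\text{constant}$$

attains its minimum over each $B_k\cap R^m_+$ in the interior of $B_k$. Each of these $N$ minimizers satisfies

$$s\ge0,\qquad y=Ms+q\ge0,\qquad s^Ty=0,$$

and $M_{SS}$ is positive semidefinite, where $S$ is its support.

Choose $r$ so that $q$ lies in no proper subspace spanned by columns of $M$ and unit vectors. Since $q=y-Ms$, every such minimizer then has $s+y>0$ and $M_{SS}$ nonsingular. In the terminology of Section 3, we have $N$ simple solutions of index zero, all $\delta/4$-spread. Theorem 3.1 applies. $\square$

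The next theorem has no spread hypothesis. When the feasible set is bounded, $w$ can be scaled so that $w^Ts(x)\le1$ holds at every feasible point.

**2.2 Theorem** (Number of solutions at a fixed accuracy) For every $\beta>0$ there exist $\varepsilon>0$ and $m_0$ with the following property. Let $m\ge m_0$ and $w>0$. Let $X$ be a set of locally unique solutions of (2.1) such that $w^Ts(x)\le1$ for $x\in X$, and

$$\sum_iw_i\,|s_i(x)-s_i(x')|\ge\beta\qquad\text{for distinct }x,x'\in X.$$

Then $|X|\le(2-\varepsilon)^m$.

*Proof* Choose $0<\delta<\min\{1,\beta/4\}$ with $(6/\delta)^{2\delta}\le3/2$. Theorem 2.1 bounds the number of members of $X$ with $\delta$-spread slack.

For any other member, fewer than $\delta m$ of the numbers $w_is_i$ reach $\delta/m$. Round these down to multiples of $1/m$ and replace the others by zero. The total error is at most $2\delta$, so distinct members have distinct roundings. With $k=\lfloor\delta m\rfloor$, the number of possible roundings is at most

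$$\binom mk\binom{m+k}k\le(6/\delta)^{2\delta m}\le(3/2)^m .$$

Add the two bounds, decrease $\varepsilon$ and increase $m_0$. $\square$

Taking all $w_i=1$ gives the following.

**2.3 Corollary** (Quadratic programs on the simplex) For all $\delta,\beta>0$ there exist $\varepsilon>0$ and $n_0$ such that the following hold for every quadratic function on $\{x\in R^n_+:\sum_ix_i=1\}$ with $n\ge n_0$.

(a) With at most $(2-\varepsilon)^n$ exceptions, each locally unique solution has fewer than $\delta n$ components of size at least $\delta/n$. These components carry mass at least $1-\delta$.

(b) Any set of locally unique solutions with pairwise $\ell_1$ distances at least $\beta$ has at most $(2-\varepsilon)^n$ elements.

Part (b) does not follow from the fact that supports are not nested. An $\ell_1$ ball of radius $1/20$ covers at most a fraction $5^{-k}$ of a $k$-dimensional face of the simplex. For large $n$ one can therefore choose greedily a relative interior point of every face with $\lfloor n/2\rfloor$ vertices, keeping all distances at least $1/20$. This separated set attains Sperner's bound.

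Theorem 2.1 also applies to direct sums of many copies of any one program with at least two locally unique solutions. All solutions of such sums are $\delta$-spread, with $\delta$ depending only on the program being copied. Thus a value of $\varepsilon$ independent of $\delta$ would bound the number of all locally unique solutions.

## 3. Counting Locally Unique Solutions of the Symmetric Linear Complementarity Problem

Let $M$ be a real symmetric $n\times n$ matrix, let $q\in R^n$, and consider

$$x\ge0,\qquad y=Mx+q\ge0,\qquad x^Ty=0. \tag{3.1}$$

Let $S$ denote the support of a solution $x$. Call the solution *simple* if $x+y>0$ and $M_{SS}$ is nonsingular. By [7, Corollary 3.2], the simple solutions are exactly the nondegenerate locally unique ones. The *index* of a simple solution is the number of negative eigenvalues of $M_{SS}$.

**3.1 Theorem** (Number of spread solutions of small index) For every $\delta>0$ there exist $\varepsilon>0$ and $n_0$ with the following property. Let $n\ge n_0$, let $M$ be symmetric, and let $q$ and $w>0$ be arbitrary. Then (3.1) has at most $(2-\varepsilon)^n$ simple solutions of index at most $\varepsilon n$ for which $x$ is $\delta$-spread with respect to $w$. The same is true with $y$ in place of $x$.

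The proof occupies Section 4.

**3.2 Example** (The roles of the index and of symmetry) With $M=-I$ and $q$ the vector of ones, every point of $\{0,1\}^n$ is a simple solution. At least half of them are $1/2$-spread for $w_i=1/n$. Some restriction on the index is therefore necessary.

For symmetry we use a triangular construction in the spirit of Murty [10]. Define $y=Mx+q$ by

$$y_n=1-x_n,\qquad y_i=1-x_i+\tfrac13(x_{i+1}-y_{i+1})\quad(i<n).$$

Back substitution gives a simple solution for each of the $2^n$ supports, with $1/2\le x_i+y_i\le3/2$. At least half of these solutions are $1/3$-spread for $w_i=2/(3n)$.

For a direction $\xi$, the vector $t=\xi-M\xi$ satisfies $t_{i+1}=6\xi_i-3t_i$. On the hyperplane $t_1=0$ we therefore have $M\xi=(I+L)\xi$ with $L$ strictly lower triangular. If $D=\operatorname{diag}(\rho,\rho^2,\dots,\rho^n)$ and $\rho>0$ is small, the symmetric part of $D(I+L)$ is positive definite. Hence the symmetric part of $DM$ has at most one negative eigenvalue, although the problem with data $(DM,Dq)$ has the same $2^n$ solutions.

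## 4. Proof of the Bound for the Complementarity Problem

Norms are Euclidean or spectral unless marked, $\|\cdot\|_F$ is the Frobenius norm, and $e$ is a vector of ones.

A simple solution is determined by its *pattern* $\sigma\in\{0,1\}^n$, the indicator of its support. Under small perturbations of $M$ it moves continuously and keeps its pattern and index. After replacing $(\delta,w)$ by $(\delta/4,w/2)$, we may thus assume that **all principal minors of $M$ are nonzero**. We do so throughout.

**Reductions.** Suppose the patterns of a set of simple solutions agree outside an index set $J$, and let $L$ be their common support outside $J$. The equations $y_L=0$ determine $x_L$ affinely from $x_J$. On this set of solutions, $x$ and $y$ are therefore affine functions of $x_J$.

The pairs $(x_J,y_J)$ are simple solutions of a problem with matrix

$$M_{JJ}-M_{JL}M_{LL}^{-1}M_{LJ}.$$

This matrix is symmetric and has nonzero principal minors. By the inertia formula for Schur complements [5], the indices do not increase. We call the new problem and set of solutions the *reduction to $J$*.

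**Large sequences.** A *large sequence* is a sequence of problems of orders $n\to\infty$, each with a set $F$ of simple solutions, such that $|F|=2^{n-o(n)}$ and the largest index in $F$ is $o(n)$. A *descendant* is a large sequence whose terms are reductions of subsets of terms of the given sequence.

A descendant of a descendant is a descendant. So is a diagonal selection of sufficiently late terms from countably many descendants. Probabilities and expectations refer to a uniformly chosen member of $F$, together with any independent random choices that are mentioned.

We use four standard facts.

**(F1)** Let $|J|\ge cn$ with $c>0$ fixed. Divide $F$ into classes according to $\sigma_{J^c}$ and $o(n)$ further bits of information, such as a set of $o(n)$ indices. All but a fraction $1/n$ of $F$ lies in classes of at least $1/n$ times the average size, hence of size $2^{|J|-o(n)}$. We call these classes *large*. Their reductions to $J$ give descendants.

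**(F2)** The entropy of $\sigma$ is $n-o(n)$. The chain rule and Pinsker's inequality [4] give, uniformly in $J$,

$$\sum_{i\in J}E\big(\Pr(\sigma_i=1\mid\sigma_{J^c})-\tfrac12\big)^2=o(n),\qquad \sum_iE\big(\Pr(\sigma_i=1\mid\sigma_1,\dots,\sigma_{i-1})-\tfrac12\big)^2=o(n).$$

**(F3)** There are absolute constants $c_1,c_2>0$ with the following property. For any matrix $T$ with $k$ columns, any vector $g$ and any $t>0$, all but $c_1\exp(-c_2t^2)2^k$ of the vectors $\tau\in\{0,1\}^k$ satisfy

$$\Big|\,\|T(\tau-e/2)+g\|-\big(\tfrac14\|T\|_F^2+\|g\|^2\big)^{1/2}\Big|\le t\|T\|.$$

This is Talagrand's inequality for convex Lipschitz functions [13,6], centered at the root mean square.

**(F4)** Given $N$ affine functions $f_j$ on an affine space of dimension $k$, there are at most $\sum_{i\le k}\binom Ni$ sets of the form $\{j:f_j(h)>0\}$ [12]. This is $2^{o(n)}$ when $N=O(n)$ and $k=o(n)$.

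In what follows, $u$ stands either for $x$, with $\tau=\sigma$, or for $y$, with $\tau=e-\sigma$. In both cases $u_i>0$ exactly when $\tau_i=1$.

Given positive weights $w_i$, common to all members of $F$, put $v_i=w_iu_i$ and define the *score*

$$\frac{\frac1n\sum_iE\sqrt{v_i}}{\big(\frac1n\sum_iEv_i\big)^{1/2}}\in[0,1].$$

Along a large sequence, call $u$ *diffuse* if some choice of weights keeps the score bounded away from zero. Call $u$ *two-valued* if some choice of weights gives $\max_F\max_i|v_i-\tau_i|\to0$. The second property is inherited by descendants.

**4.1 Lemma** (From diffuse to two-valued) If $u$ is diffuse along a large sequence, then it is two-valued along some descendant.

*Proof* Let $\alpha>0$ be the supremum, over descendants and weights, of the lower limit of the score. By diagonal selection we may assume that the score of our sequence tends to $\alpha$. Normalize the weights so that $\sum_iEv_i=n$.

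*Step 1: conditional means are stable.* For $i\in J$ put

$$m_i^J=E[v_i\mid\sigma_{J^c}],\qquad s_i^J=E[\sqrt{v_i}\mid\sigma_{J^c}]\le\sqrt{m_i^J}.$$

We claim that, for fixed $c>0$ and uniformly in $|J|\ge cn$,

$$\sum_{i\in J}E\big(s_i^J-\alpha\sqrt{m_i^J}\big)_+=o(n). \tag{4.1}$$

For $\theta>0$ let $J'=\{i\in J:s_i^J>(\alpha+\theta)\sqrt{m_i^J}\}$. The left side of (4.1) is at most $\theta n+(nE|J'|)^{1/2}$. If the claim fails, then for some $\theta>0$ and along a subsequence, $|J'|\ge\theta n$ with probability at least $\theta$.

Choose a large class on which this happens, and divide it further by the pattern on $J\setminus J'$. For each subclass, let $a$ and $b$ be the averages of $(v_i/m_i^J)^{1/2}$ and of $v_i/m_i^J$ over its members and over $i\in J'$. Within the chosen class,

$$Ea>\alpha+\theta,\qquad Eb=1,\qquad a\le\sqrt b.$$

By the Cauchy–Schwarz inequality, $a>(\alpha+\theta/2)\sqrt b$ with probability at least $\theta^2/4$. Some large subclass has this property. Its reduction to $J'$ contradicts the definition of $\alpha$, which proves (4.1).

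First take $J=\{1,\dots,n\}$ and omit the superscript. Since $\sum_i s_i=\alpha n+o(n)$ and $\sum_i m_i=n$, (4.1) gives $\sum_i(\sqrt{m_i}-1)^2=o(n)$. It follows that $\sum_i|m_i-1|$ and $\sum_i|s_i-\alpha|$ are $o(n)$. Consequently every $J$ satisfies

$$\sum_{i\in J}Ev_i=|J|+o(n),\qquad\sum_{i\in J}E\sqrt{v_i}=\alpha|J|+o(n). \tag{4.2}$$

For a general $J$, (4.1) and (4.2) give $\sum_{i\in J}E(\sqrt{m_i^J}-1)^2=o(n)$ in the same way. Hence

$$\sum_{i\in J}E|m_i^J-1|=o(n)\qquad\text{uniformly in }|J|\ge cn. \tag{4.3}$$

*Step 2: averaged solutions are close to $2\tau$.* Let $J_0$ be a uniformly random set of size $\lceil cn\rceil$, and put $\bar v=E[v\mid J_0,\sigma_{J_0^c}]$. For $i\notin J_0$ let $J'=J_0\cup\{i\}$ and $\pi_i=\Pr(\tau_i=1\mid\sigma_{J'^c})$. Since $v_i$ vanishes when $\tau_i=0$,

$$E\big[\,|\bar v_i-2\tau_i|\ \big|\ J_0,\sigma_{J'^c}\big]=|m_i^{J'}-2\pi_i|.$$

If $i$ is uniform outside $J_0$, then it is uniform in $J'$ given $J'$. By (4.3) and (F2), the right side therefore has mean $o(1)$. The indices in $J_0$ contribute at most $cn+o(n)$ to $E\|\bar v-2\tau\|_1$. Letting $c\to0$ sufficiently slowly, we obtain $|J_0|=o(n)$ and

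$$E\|\bar v-2\tau\|_1=o(n). \tag{4.4}$$

*Step 3: a dimension count.* Enlarge $J_0$ at random to a set $J$ of size $\lfloor n/2\rfloor$. Condition on $J_0$, $J$ and $\sigma_{J^c}$. The vectors $v$ of the resulting class lie in an affine space $\Lambda$ of dimension at most $|J|$. Because $J_0\subset J$, the vectors $\bar v$ also lie in $\Lambda$.

By (4.4) and (F1), there is $\kappa\to0$ such that, with probability $1-o(1)$, the class is large and half its members satisfy $\|\bar v-2\tau\|_1\le\kappa^2n$. Among these members, $2^{|J|-o(n)}$ share the same set

$$Z=\{i:|\bar v_i-2\tau_i|>\kappa\},\qquad|Z|\le\kappa n.$$

Delete the coordinates in $Z$. In the remaining space, let $P$ be the orthogonal projector onto the direction space of the image of $\Lambda$. Let $G$ be the coordinate projector for $J\setminus Z$.

For $2^{|J|-o(n)}$ values of $\tau_J$, the vector $2\tau$ is within $\kappa\sqrt n$ of the image of $\Lambda$. Applying (F3) to $2(I-P)G$ gives $\|(I-P)G\|_F^2=o(n)$. Thus

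$$\|(I-G)P\|_F^2=\operatorname{tr}P-\operatorname{tr}G+\|(I-P)G\|_F^2\le\lambda n$$

for some positive $\lambda\to0$. By the singular value decomposition,

$$(I-G)P=R_1+R_2,\qquad\|R_1\|\le\lambda^{1/4},\qquad\operatorname{rank}R_2\le\lambda^{1/2}n.$$

For any member of the class write $v=v'+v''$, where $v''$ consists of the components exceeding $\lambda^{-1/8}$. Since $E\|v\|_1=n$, the support of $v''$ has size $o(n)$ with probability $1-o(1)$. As $v\in\Lambda$,

$$(I-G)v=R_1v'+h,\qquad h=\text{constant}+R_1v''+R_2v,\qquad\|R_1v'\|\le\lambda^{1/8}\sqrt n. \tag{4.5}$$

With probability $1-o(1)$, therefore, $h$ lies in one of $2^{o(n)}$ affine spaces of dimension $o(n)$, whose list is determined by the conditioning.

Fix $0<\gamma<\alpha^2/9$ and choose $\omega$ uniformly in $[0,1]$. Cut the real line at the points $(k+\omega)\gamma$ for $0\le k\le\lceil\gamma^{-2}\rceil$. Let the *label* $\ell_i$ be the interval containing $v_i$.

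By (F4), the intervals containing the components of $h$ can be specified with $o(n)$ bits. By (4.5), the expected number of indices in $J^c\setminus Z$ for which $v_i$ and $h_i$ lie in different intervals is $o(n)$. Since the number of intervals is fixed, the conditional entropy satisfies

$$H(\ell_{J^c}\mid\sigma_{J^c},J,\omega)=o(n). \tag{4.6}$$

We have dropped $J_0$ from the conditioning because it is independent of $(\sigma,\omega)$ given $J$.

*Step 4: transfer to the coordinates that are not fixed.* List $J^c$ in random order as $i_1,i_2,\dots$. By (4.6) and the chain rule, for some $r=o(n)$ the entropy of $\ell_{i_{r+1}}$ is $o(1)$, conditionally on $\sigma_{J^c}$, on $\ell_{i_1},\dots,\ell_{i_r}$ and on the random choices.

Put $J'=J\cup\{i_{r+1}\}$ and $Y=\{i_1,\dots,i_r\}$. Given $J'$ and $Y$, the index $i_{r+1}$ is uniform in $J'$. We can therefore fix $J'$, $Y$ and $\omega$ so that

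$$\sum_{i\in J'}H(\ell_i\mid\sigma_i,\sigma_{J'^c},\ell_Y)=o(n).$$

Divide $F$ by $(\sigma_{J'^c},\ell_Y)$. In each class let $\ell_i^*$ be the most frequent label among members with $\tau_i=1$. Call $i\in J'$ *exceptional* for a member if $\tau_i=1$ and $\ell_i\ne\ell_i^*$. The expected number of exceptional indices is $o(n)$.

By (4.2), the components below $\alpha^2/9$ contribute at most $\alpha|J'|/3$ to $\sum_{i\in J'}E\sqrt{v_i}$, and those above $9/\alpha^2$ contribute at most $\alpha|J'|/3+o(n)$. The expected number of $i\in J'$ with $v_i\in[\alpha^2/9,\,9/\alpha^2]$ is thus at least $\alpha^2|J'|/9-o(n)$.

Hence there is a large class with the following two properties:

- Half its members have only $o(n)$ exceptional indices.
- For all $i$ in a set $J''\subset J'$ of size proportional to $n$, the interval $\ell_i^*$ contains a point $a_i\in[\alpha^2/9,\,9/\alpha^2]$.

These intervals have length $\gamma$. Among the members with $o(n)$ exceptional indices, keep those with the most frequent exceptional set, and remove that set from $J''$. Then reduce the largest remaining class to $J''$. This gives a descendant on which $|v_i/a_i-\tau_i|\le9\gamma/\alpha^2$ for every member and every index. A diagonal selection with $\gamma\to0$ completes the proof. $\square$

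The next lemma makes no assumption on the magnitudes of the complementary variables.

**4.2 Lemma** (Transfer to the complementary vector) If one of $x,y$ is two-valued along a large sequence, then the other is diffuse along some descendant.

*Proof* Let $v$ be the weighted two-valued vector, so that $\|v-\tau\|=o(\sqrt n)$ on $F$. Let $u'$ be the other vector. Since $M$ is nonsingular, $u'$ is an affine function of $v$.

Let $\theta\le1/8$ be a small absolute constant, specified below. Let $b_i$ be the largest number with $\Pr(u'_i\ge b_i)\ge\theta$. Then $\Pr(u_i'>b_i)\le\theta$. By (F2), the set $W=\{i:b_i>0\}$ has $n-o(n)$ elements. Write

$$v'=(u'_i/b_i)_{i\in W}=Tv+g.$$

*Step 1: the rows of $T$ are close to a small subspace.* Fix $0<\rho<1/2$ and put $r=\lceil\rho n\rceil$. We claim that, for large $n$, every submatrix $T_Y$ of $r$ rows has at most $r/2$ singular values greater than $10$.

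Suppose not. At least half of $F$ has $v'_i>1$ for at most $2\theta r$ indices in $Y$. Writing $H_2$ for binary entropy, at least

$$|F|\,2^{-H_2(2\theta)r-1} \tag{4.7}$$

members share the same set of such indices. Delete the corresponding rows. At least $r/4$ singular values greater than $10$ remain. Let $P$ project onto the span of their right singular vectors.

Fix one of the selected members, with pattern $\tau^0$. On each remaining row, any two selected members differ by at most $1$. Thus all of them satisfy

$$\|P(\tau-\tau^0)\|\le\sqrt r/10+o(\sqrt n).$$

But $\|P\|_F/2\ge\sqrt r/4$. By (F3), at most $c_1\exp(-c_2r/100)2^n$ patterns satisfy this inequality. This contradicts (4.7) if $\theta$ is chosen with $H_2(2\theta)<c_2/200$. The claim follows.

If $T$ has rank at least $r$, choose $r$ rows $Y$ spanning a parallelepiped of maximal volume. For $l\in Y$ let $\Delta_l$ be the distance of row $l$ from the span of the other chosen rows. Then

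$$\sum_{l\in Y}\Delta_l^{-2}=\operatorname{tr}(T_YT_Y^T)^{-1}\ge r/200,$$

so some $\Delta_l$ is less than $15$. By maximality, every row of $T$ is within $15$ of the span of the chosen rows. If $T$ has rank less than $r$, its rows already lie in a subspace of dimension less than $r$.

In both cases $T$ is the sum of a matrix of rank at most $r$ and a matrix of Frobenius norm at most $15\sqrt n$. Moving the $r$ largest singular values of the second matrix into the first gives

$$T=T_0+T_1,\qquad\|T_0\|_F\le15\sqrt n,\qquad\|T_0\|\le15/\sqrt\rho,\qquad\operatorname{rank}T_1\le2r.$$

Now let $\rho\to0$ sufficiently slowly. Then

$$v'=f+h,\qquad f=T_0(v-e/2),$$

where $h$ lies in a fixed affine space of dimension $o(n)$. By (F3), $\|f\|\le8\sqrt n$ with probability $1-o(1)$.

*Step 2: complementarity bounds $h$.* By (F4), there are $2^{o(n)}$ sets of the form $\{i\in W:h_i>t\}$, as $h$ and $t$ vary. Hoeffding's inequality and a union bound give $\kappa\to0$ such that, with probability $1-o(1)$, every one of these sets $L$ contains at least $|L|/2-\kappa n$ indices with $\tau_i=1$.

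At such an index $v'_i=0$, so $h_i=-f_i$. Hence

$$\#\{i:h_i>t\}\le2\,\#\{i:|f_i|>t\}+2\kappa n\qquad(t\ge0).$$

Let $Z$ index the $\lceil2\kappa n\rceil$ largest components of $h$. Integration over $t$ gives

$$\sum_{i\in W\setminus Z}v'_i\le3\|f\|_1\le24n. \tag{4.8}$$

By the choice of the $b_i$, with probability at least $\theta/2$ at least $\theta|W|/2$ components of $v'$ are at least $1$. Among the members having this property and satisfying (4.8), keep those with the most frequent $Z$. Reduce the largest remaining class to $W\setminus Z$. Along this descendant, the score of $v'$ is bounded away from zero. $\square$

Symmetry is used in an essential way in the last lemma. The weights in it may differ from one another by arbitrarily large factors.

**4.3 Lemma** (Two-valued families have large index) There is no large sequence along which both $x$ and $y$ are two-valued.

*Proof* Suppose there is one. A positive diagonal congruence of $M$, with the corresponding scaling of $q$, preserves symmetry, patterns and indices. After such a scaling and a permutation, we have uniformly on $F$

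$$x_i=\sigma_i+o(1),\qquad y_i/d_i=1-\sigma_i+o(1),\qquad d_1\ge\dots\ge d_n>0. \tag{4.9}$$

*Step 1: a real direction for almost every coordinate.* Let $\pi_i=\Pr(\sigma_i=1\mid\sigma_1,\dots,\sigma_{i-1})$. When $0<\pi_i<1$, define

$$\xi^i=E[x\mid\sigma_1,\dots,\sigma_{i-1},\sigma_i=1]-E[x\mid\sigma_1,\dots,\sigma_{i-1},\sigma_i=0],$$

and otherwise put $\xi^i=0$. Let $\eta^i_l=(M\xi^i)_l/d_l$. This is the corresponding difference of conditional means of $y_l/d_l$. For $l<i$,

$$\xi_l^i=0\ \text{ if }\sigma_l=0,\qquad\eta^i_l=0\ \text{ if }\sigma_l=1. \tag{4.10}$$

Orthogonality of martingale differences and (4.9) give

$$\sum_{i<l}E\big[\pi_i(1-\pi_i)(\xi^i_l)^2\big]=\operatorname{Var}E[x_l\mid\sigma_1,\dots,\sigma_{l-1}]\le2E(\pi_l-\tfrac12)^2+o(1).$$

The same bound holds for $\eta^i_l$. By (F2), the sum over $l$ is $o(n)$.

We can therefore fix a member of $F$ whose support has size $|S|=n/2+o(n)$, and for which all but $o(n)$ indices $i$ satisfy $1/3\le\pi_i\le2/3$ and, uniformly,

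$$\xi^i_i=1+o(1),\qquad\eta^i_i=-1+o(1),\qquad\sum_{l>i}\big((\xi_l^i)^2+(\eta_l^i)^2\big)=o(1). \tag{4.11}$$

Call these indices *good*.

*Step 2: a formula for the index.* Let $N$ be a nonsingular complex symmetric matrix whose imaginary part is positive semidefinite. Its eigenvalues lie in the closed upper half-plane. Let $\Theta(N)$ be the sum of their arguments, each taken in $[0,\pi]$. For the empty matrix put $\Theta=0$.

If deleting one row and the corresponding column leaves a nonsingular matrix $B$, with Schur complement $z$, then $\operatorname{Im}z\ge0$ and

$$\Theta(N)=\Theta(B)+\arg z. \tag{4.12}$$

To see this, replace $N$ by $N+t\sqrt{-1}\,I$ with $t\ge0$. Both sides of (4.12) are continuous in $t$. They agree modulo $2\pi$ by the determinant formula, and they have the same limit as $t\to\infty$.

Put $\zeta=2+\sqrt{-1}$. For $0\le i\le n$, let $N_i$ be the principal submatrix of

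$$M+\zeta\operatorname{diag}(0,\dots,0,d_{i+1},\dots,d_n)$$

on the indices $\{l\in S:l\le i\}\cup\{i+1,\dots,n\}$. Let $B_i$ be $N_{i-1}$ with row and column $i$ deleted.

All these matrices are nonsingular. Indeed, taking imaginary parts shows that a null vector vanishes wherever a multiple of $\zeta$ was added. It then vanishes altogether, because the principal minors of $M$ are nonzero.

Let $z_i+\zeta d_i$ be the Schur complement of $B_i$ in $N_{i-1}$. If $\sigma_i=0$, then $N_i=B_i$. If $\sigma_i=1$, the Schur complement of $B_i$ in $N_i$ is $z_i$. Since $N_n=M_{SS}$, (4.12) gives

$$\pi\cdot\text{index}=\Theta(N_0)+\sum_{i\in S}\arg z_i-\sum_{i=1}^n\arg(z_i+\zeta d_i). \tag{4.13}$$

*Step 3: the value of $z_i$ at a good index.* By the definition of the Schur complement, there is a complex vector $c$ with $c_i=1$ and $(Mc)_i=z_i$ such that

$$c_l=0\quad(l<i,\ l\notin S),\qquad(Mc)_l=0\quad(l<i,\ l\in S),\qquad(Mc)_l=-\zeta d_lc_l\quad(l>i).$$

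Because $c^*Mc$ is real,

$$\operatorname{Im}z_i=\sum_{l>i}d_l|c_l|^2. \tag{4.14}$$

Symmetry gives $(\xi^i)^TMc=c^TM\xi^i$. By (4.10), the terms with $l<i$ vanish on both sides. Therefore

$$\xi_i^iz_i-d_i\eta_i^i=\sum_{l>i}d_lc_l(\eta_l^i+\zeta\xi_l^i).$$

Use the Cauchy–Schwarz inequality, (4.14) and $d_l\le d_i$ for $l>i$. With $\hat z=z_i/d_i$, (4.11) yields

$$|\xi^i_i\hat z-\eta_i^i|\le o(1)\sqrt{\operatorname{Im}\hat z}.$$

This first shows that $\hat z$ is bounded, and then that $\hat z=-1+o(1)$. As $\operatorname{Im}\hat z\ge0$, every good index satisfies

$$\arg z_i=\pi-o(1),\qquad\arg(z_i+\zeta d_i)=\pi/4+o(1).$$

The other indices contribute $o(n)$ to (4.13), and $\Theta(N_0)\ge0$. The index of the chosen solution is therefore at least

$$|S|-n/4-o(n)=n/4-o(n).$$

This contradicts the definition of a large sequence. $\square$

*Proof of Theorem 3.1* Suppose the theorem fails for some $\delta$. Counterexamples with $\varepsilon\to0$ and $n\to\infty$ give, after the perturbation at the start of this section, a large sequence in which one of $x,y$ is $\delta/4$-spread for all members. Its score is at least $(\delta/4)^{3/2}$.

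By Lemma 4.1, this vector is two-valued along a descendant. By Lemma 4.2, the other vector is diffuse along a further descendant. A second application of Lemma 4.1 makes both vectors two-valued, contrary to Lemma 4.3. $\square$
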